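# Principal distance-weighted discrimination in diverging dimension: a necessary and sufficient condition for consistency, and exact rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when principal distance-weighted discrimination is consistent as the number of predictors $p$ grows with the sample size $n$. Under uniformly integrable second moments we give a necessary and sufficient condition, which for a noisy response is $p/n\to0$. This corrects the published condition $p<n$. For predictors with $q>2$ moments we find the exact worst-case rate, simultaneously over all dividing points of the response. For $q<4$ the rate is slower than $(p/n)^{1/2}$ and changes form at $p=n^{1-2/q}$. A change of penalty restores the rate $(p/n)^{1/2}$.

**KEYWORDS**

dimension reduction, diverging dimension, heavy tails, rates of convergence

## 1 | INTRODUCTION

Sufficient dimension reduction (SDR) replaces a $p$-dimensional predictor $X$ by a few linear combinations that carry all its information about a response $Y$. One looks for a $p\times d$ matrix $\beta$ with

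$$Y\perp\!\!\!\perp X\mid\beta^TX. \tag{1}$$

The smallest column space of such a matrix is the central space $\mathcal S_{Y|X}$. Sliced inverse regression (SIR; Li, 1991) estimates it from inverse moments. Li, Artemiou, and Li (2011) use instead the normal vectors of hyperplanes separating slices of the response. Randall, Artemiou, and Qiao (2021) combined this idea with the distance-weighted discrimination (DWD) loss of Marron, Todd, and Ahn (2007) to obtain principal DWD (PDWD).

Theorem 5 of Randall et al. (2021) asserts that PDWD is consistent whenever $p<n$ both diverge, provided that $X$ has a density and a finite second moment. It gives no rate. Its proof applies a fixed-$p$ expansion to growing $p$, and we show that the assertion fails in this generality.

More is known for inverse moment methods. Lin, Zhao, and Liu (2018) identified $p/n\to0$ as the threshold for SIR with light-tailed predictors, and Wang, Yu, and Zhu (2021) studied cumulative slicing. Liu, Zhang, and Li (2026) obtained the rate $(p/n)^{1/2}$ for a family of such methods with sub-Gaussian predictors. This order is minimax in normal single-index models (Lin, Li, Huang, & Liu, 2021). Outside SDR, the closest work concerns least squares, for which Lecué and Mendelson (2016) obtain this rate when the residual is bounded or independent of the design, or under fourth moments; see also Oliveira (2016) and Mourtada (2022). The PDWD residual is generally unbounded and depends on the design, so those arguments do not reach below four moments.

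We prove three results on the unmodified estimator. Theorem 1 characterizes consistency for each sequence of laws with uniformly integrable second moments. Theorem 2 bounds the error under $q>2$ moments, uniformly over dividing points and without densities, balanced slices or logarithmic factors. Theorem 3 shows that every term of that bound is attained. For $q\ge4$, one dividing point and a well-identified intercept, the upper bound is the analogue of that of Lecué and Mendelson. To our knowledge, the characterization, the remaining rates with their lower bounds, and the uniformity are new.

Section 2 reviews PDWD and gives a comparison lemma. Section 3 contains the three theorems, Section 4 treats a modified penalty, and Section 5 is a discussion.

## 2 | PRINCIPAL DWD

### 2.1 | Review of PDWD

Fix $\lambda>0$ and put $\kappa=\lambda^{-1/2}$ and $\ell=2\lambda^{3/2}$. The DWD loss is the positive convex function

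$$f(u)=2\sqrt\lambda-\lambda u\quad(u\le\kappa),\qquad f(u)=1/u\quad(u>\kappa).$$

For $\sigma=\pm1$ define the score $s(\sigma,w)=\sigma f'(\sigma w)$, extended by continuity to $w=\pm\infty$. It is nondecreasing and $\ell$-Lipschitz in $w$. Its range is $[-\lambda,0]$ if $\sigma=1$ and $[0,\lambda]$ if $\sigma=-1$, and

$$s(-1,w)-s(1,w)\ge\lambda. \tag{2}$$

Let $\Sigma=\operatorname{var}(X)$ be nonsingular. A dividing point $y$ gives the label $\tilde Y=\tilde Y_y=I(Y>y)-I(Y\le y)$. The population solution $(\psi_y,t_y)$ minimizes

$$L(\psi,t)=\psi^T\Sigma\psi+Ef\big(\tilde Y\{\psi^T(X-EX)-t\}\big).$$

The estimator $(\hat\psi_y,\hat t_y)$ minimizes the version $L_n$ formed with the average $E_n$, mean $\bar X$ and covariance $\hat\Sigma$ of an iid sample. Minimizers exist when both labels occur, $\psi_y$ is unique, and ties are broken in any measurable way. If only one label occurs, we take $\psi=0$ and the infinite value of $t$ at which the loss and score vanish.

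The method is affine equivariant, so we assume $EX=0$ and $\Sigma=I_p$ unless stated otherwise. In the original coordinates, our error $\|\hat\psi_y-\psi_y\|$ is $\|\Sigma^{1/2}(\hat\psi_y-\psi_y)\|$. Put $X^*=(X^T,-1)^T$, $\Delta_y=\hat\psi_y-\psi_y$, and

$$W_y=\psi_y^TX,\qquad S_y=s(\tilde Y_y,W_y-t_y),\qquad \xi_y=2W_y+S_y.$$

Define $\hat S_y$ and $\hat\xi_y$ likewise from $\hat W_y=\hat\psi_y^T(X-\bar X)$ and $\hat t_y$. We often omit $y$. The first-order conditions and comparison with $(\psi,t)=(0,0)$ give

$$E[\xi X^*]=E_n[\hat\xi X^*]=0,\qquad ES=E_n\hat S=0,\qquad EW^2,\ E_n\hat W^2\le f(0). \tag{3}$$

### 2.2 | A comparison lemma

The loss is linear below $\kappa$ and the intercept is not penalized, so $L$ can be flat in $t$. The next lemma handles this by refitting the intercept.

**Lemma 1.** *Let $Q$ be any law of $(X,\tilde Y)$ with finite second moments, and let $\psi_Q$ be its PDWD normal vector. Take any $\psi$ and $t\in[-\infty,\infty]$, and put $S=s(\tilde Y,\psi^TX-t)$ and $\Delta=\psi_Q-\psi$. There is $t'$ such that $\zeta=s(\tilde Y,\psi^TX-t')-S$ satisfies $|\zeta|\le\lambda$, $E_Q|\zeta|=|E_QS|$ and*

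$$2\operatorname{var}_Q(\Delta^TX)\le-\operatorname{cov}_Q(2\psi^TX+S+\zeta,\ \Delta^TX).$$

*Proof.* By continuity, choose $t'\in[-\infty,\infty]$ with $E_Q(S+\zeta)=0$. Monotonicity of $s$ shows that $\zeta$ has constant sign, so $E_Q|\zeta|=|E_QS|$. The range of $s$ gives $|\zeta|\le\lambda$.

Let $S_Q$ be the score at the solution. If both labels occur, both intercepts are finite. Then $S_Q$ and $S+\zeta$ have mean zero, and their arguments differ by $\Delta^TX$ plus a constant. Monotonicity gives $\operatorname{cov}_Q(S_Q-S-\zeta,\Delta^TX)\ge0$. With one label both scores vanish and the same inequality holds. Combine it with the first-order condition $\operatorname{cov}_Q(2\psi_Q^TX+S_Q,\Delta^TX)=0$. ■

## 3 | ASYMPTOTIC ANALYSIS OF PDWD

The law of $(X,Y)$ may change with $n$. In the following conditions $v$ ranges over unit vectors, and $\omega,q,K,a$ do not depend on $n$.

- **(U)** $E[(v^TX^*)^2I(|v^TX^*|>M)]\le\omega(M)$, where $\omega(M)\to0$ as $M\to\infty$.
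- **(M$_q$)** $E|v^TX^*|^q\le K^q$.
- **(C)** $P\{\kappa+a\le\tilde Y_y(W_y-t_y)\le1/a\}\ge a$, where $a>0$.

For a fixed law, (U) just says that second moments are finite. It follows from (M$_q$) for any $q>2$. Condition (C) provides curvature in the intercept and is used only where stated. Positive constants $c,c_0,C$ depend only on $\lambda$, the conditions in force and, where it appears, the error probability $\delta$. Expectations of suprema are outer expectations if necessary.

Symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, for Lipschitz $\varphi$ with $\varphi(0)=0$,

$$E\sup_v|(E_n-E)\varphi(v^TX^*)|\le4\operatorname{Lip}(\varphi)\sqrt{(p+1)/n}. \tag{4}$$

For a function $g$ on the sample, let $N(g)$ be the empirical $L_2$ norm of its least squares projection onto affine functions of $X$. This is a seminorm, and $N(g)^2\le E_ng^2$. The probability bound below is a version of known lower bounds for sample covariances (Koltchinskii & Mendelson, 2015; Oliveira, 2016).

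**Lemma 2.** *Under (U) there are $M_0$ and $c_0$ such that, for $p\le c_0n$, the event*

$$\mathcal E=\Big\{\inf_vE_n\min\{(v^TX^*)^2,M_0^2\}\ge1/4\Big\}$$

*has probability at least $1-e^{-cn}$. On $\mathcal E$ we have $N(g)\le2\|E_n[gX^*]\|$ for all $g$, and for all $y$*

$$\|\Delta_y\|\le2(\Delta_y^T\hat\Sigma\Delta_y)^{1/2}\le N(\xi_y)+N(\zeta_y). \tag{5}$$

*Here $\zeta_y=s(\tilde Y_y,W_y-t'_y)-S_y$ for some $t'_y$, with $|\zeta_y|\le\lambda$ and $E_n|\zeta_y|=|E_nS_y|$.*

*Proof.* Choose $M_0$ with $\omega(M_0)\le1/2$, so that each truncated square has mean at least $1/2$. By (4), the expected uniform deviation is at most $1/8$ for small $c_0$. The bounded differences inequality gives $P(\mathcal E^c)\le\exp\{-n/(32M_0^4)\}$.

On $\mathcal E$ we have $E_n[X^*X^{*T}]\succeq I/4$, which gives the bound on $N$ and also $\hat\Sigma\succeq I/4$. For (5), apply Lemma 1 to the empirical law at $(\psi_y,t_y)$. The covariance there is at most $N(\xi_y+\zeta_y)(\Delta_y^T\hat\Sigma\Delta_y)^{1/2}$ in absolute value. ■

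**Lemma 3.** *Suppose the event in (C) has sample frequency at least $a/2$. Then*

$$\min(|t'_y-t_y|,a)\le C|E_nS|,\qquad\min(|\hat t_y-t_y|,a)\le C\big(|E_nS|+E_n|\hat W-W|\big).$$

*Proof.* At the observations in that event, $t\mapsto s(\tilde Y,W-t)$ decreases with slope at least $2(a+1/a)^{-3}$ on $(t_y-a,t_y+a)$. At every observation it is nonincreasing. Hence, for all $t$,

$$\min(|t-t_y|,a)\le C|E_n[s(\tilde Y,W-t)-S]|.$$

Take $t=t'_y$ and then $t=\hat t_y$. In the second case use $E_n\hat S=0$ and the Lipschitz property. ■

### 3.1 | Consistency

Consistency at a nonrandom dividing point is governed by

$$D_n=E\big[\xi^2\min(1,\|X^*\|^2/n)\big].$$

**Theorem 1.** *Suppose (U) holds, $p<n$ and $n\to\infty$. Call $\hat\psi_y$ consistent if $\|\Delta_y\|\to0$ in probability.*

*(a) If $p\le c_0n$, then $\{E[\|\Delta_y\|^2I_{\mathcal E}]\}^{1/2}\le3D_n^{1/2}+\lambda n^{-1/4}$.*

*(b) If $\hat\psi_y$ is consistent, then $D_n\to0$. Thus, for $p\le c_0n$, consistency is equivalent to $D_n\to0$.*

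*(c) The estimator is consistent whenever $p/n\to0$. If*

$$\liminf_nE\big[\operatorname{var}(\tilde Y|X)\min(1,\|X\|^2/p)\big]>0, \tag{6}$$

*then, over the whole range $p<n$, it is consistent if and only if $p/n\to0$.*

*(d) Under (C), $\hat t_y$ is consistent whenever $\hat\psi_y$ is.*

*Proof.* (a) Let $A=\{\|X^*\|^2\le n\}$. On $\mathcal E$,

$$N(\xi)\le(E_n[\xi^2I_{A^c}])^{1/2}+2\|E_n[\xi I_AX^*]\|.$$

The first term has second moment at most $D_n$. By (3), $E[\xi I_AX^*]=-E[\xi I_{A^c}X^*]$, so Bessel's inequality gives

$$E\|E_n[\xi I_AX^*]\|^2\le n^{-1}E[\xi^2\|X^*\|^2I_A]+E[\xi^2I_{A^c}]=D_n.$$

Also $EN(\zeta)^2\le\lambda E|E_nS|\le\lambda^2n^{-1/2}$. Now use (5).

(b) By (4), $\sup_vE_n|v^TX^*|=O_P(1)$. Therefore

$$E_n|\hat W-W|\le2E_n|\Delta^TX|+|E_nW|=o_P(1). \tag{7}$$

Put $S'=s(\tilde Y,\hat W-t_y)$. The difference $\hat S-S'$ has constant sign, so

$$E_n|\hat S-S'|=|E_nS'|\le|E_nS|+\ell E_n|\hat W-W|.$$

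It follows that $E_n|\hat\xi-\xi|=o_P(1)$. By (3), $EE_n(\hat\xi-\xi)^2\le C$, and hence $EE_n|\hat\xi-\xi|\to0$.

We test the sample first-order condition in the random direction

$$V=E_n[bX^*],\qquad b=\operatorname{sign}(\xi)\min(1,n/\|X^*\|^2).$$

Write $A_i=V^TX_i^*$ for the $i$th observation. Since $E[\xi X^*]=0$, only diagonal terms contribute to $EE_n[A\xi]$. Since $E_n[A\hat\xi]=0$, we obtain

$$D'_n:=E\big[|\xi|\min(1,\|X^*\|^2/n)\big]=EE_n[A(\xi-\hat\xi)]. \tag{8}$$

The variables $A_1^2$ are uniformly integrable in $n$. To see this, let $V'$ be $V$ with its first summand removed and put $A'=V'^TX_1^*$, so that $|A_1-A'|\le1$. We have $\|EV'\|\le1$, and the centered summands of $V'$ have norm at most $2n^{-1/2}$. Expanding the fourth power gives $E\|V'\|^4\le C$. By independence of $V'$ and $X_1^*$,

$$E[A'^2I(|A'|>M)]\le\omega(M^{1/2})E\|V'\|^2+M^{-1}E\|V'\|^4,$$

which proves uniform integrability. Now (8) yields

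$$D'_n\le M\,EE_n|\hat\xi-\xi|+C\{E[A_1^2I(|A_1|>M)]\}^{1/2}.$$

Letting $n\to\infty$ and then $M\to\infty$ gives $D'_n\to0$. Finally, $\xi^2$ is uniformly integrable by (U) and (3), and $D_n\le MD'_n+E[\xi^2I(|\xi|>M)]$. Thus $D_n\to0$.

(c) The bound $D_n\le M^2(p+1)/n+E[\xi^2I(|\xi|>M)]$ and part (a) give sufficiency. By (2), $E(\xi^2|X)\ge\lambda^2\operatorname{var}(\tilde Y|X)/4$. Under (6) this gives $D_n\ge cp/n$ for large $n$, and (b) gives necessity.

(d) Combine (7) with Lemma 3, whose hypothesis holds with probability tending to one. ■

Both (U) and (6) hold when $X\sim N(0,I_p)$ and $Y=g(X_1,X_2)+\varepsilon$, with $g$ and $y$ fixed and independent normal noise of fixed variance. These include the simulation models of Randall et al. (2021). In each of them PDWD is inconsistent for $p=\lfloor n/2\rfloor$.

### 3.2 | Rate of convergence

To treat all dividing points together, we first show that $\psi_y$ varies smoothly with $F(y)=P(Y\le y)$.

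**Lemma 4.** *Suppose (M$_q$) holds with $q>2$.*

*(a) $\|\psi_y-\psi_{y'}\|\le2\lambda K|F(y)-F(y')|^{1-1/q}$.*

*(b) If a random seminorm $\Gamma$ satisfies $E\Gamma(u)^2\le\gamma^2\|u\|^2$ for all $u$, then $E\sup_y\Gamma(\psi_y)^2\le C\gamma^2$.*

*(c) For every coordinate $X_j^*$ of $X^*$, $E\sup_y|(E_n-E)[S_yX_j^*]|^2\le C/n$.*

*Proof.* Write $Y=F^{-1}(U)$ with $U$ uniform, enlarging the probability space if needed. Since $Y\le y$ exactly when $U\le F(y)$, we may assume that $Y$ is uniform and $y\in[0,1]$.

(a) Put $\epsilon=|y-y'|$ and $g=s(\tilde Y_{y'},W_y-t_y)-S_y$. Then $|g|\le2\lambda$ and $E|g|\le2\lambda\epsilon$. Apply Lemma 1 to the law of $(X,\tilde Y_{y'})$ at $(\psi_y,t_y)$, with $\Delta=\psi_{y'}-\psi_y$. It gives $E|\zeta|\le2\lambda\epsilon$. By (3) and Hölder's inequality,

$$2\|\Delta\|^2\le-E[(g+\zeta)\Delta^TX]\le4\lambda K\epsilon^{1-1/q}\|\Delta\|.$$

(b) Let $J=[y_0,y_0+\epsilon]$. Chain along its dyadic partitions, bounding the squared maximum at each level by the sum of squares. By (a), and because $1-1/q>1/2$,

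$$\Big\{E\sup_{y\in J}\Gamma(\psi_y-\psi_{y_0})^2\Big\}^{1/2}\le C\gamma\sum_{k\ge0}2^{k/2}(\epsilon2^{-k})^{1-1/q}\le C\gamma\epsilon^{1-1/q}. \tag{9}$$

Take $J=[0,1]$ and note that $\psi_0=0$.

(c) Divide $[0,1]$ into $m$ equal intervals. For one of them, $J$, with left endpoint $y_0$, put

$$H=\ell\sup_{y\in J}|W_y-W_{y_0}|+2\lambda I(Y\in J).$$

By (9), $EH\le Cm^{-1/2}$. Divide $[-\infty,\infty]$ into $m$ intervals on each of which $t\mapsto Es(\tilde Y_{y_0},W_{y_0}-t)$ changes by at most $\lambda/m$. If $y\in J$ and $t_y$ lies in such an interval $[t_-,t_+]$, then

$$s(\tilde Y_{y_0},W_{y_0}-t_+)-H\le S_y\le s(\tilde Y_{y_0},W_{y_0}-t_-)+H.$$

After clipping to $[-\lambda,\lambda]$, these are $m^2$ bounded brackets of $L_1$ width at most $Cm^{-1/2}$. By Hölder's inequality they give $m^2$ brackets for $\{S_yX_j^*\}$ of $L_2$ width at most $Cm^{-(q-2)/(4q)}$.

For a class with envelope $G$ and $L_2$ bracketing numbers $N_{[\,]}$, Theorems 2.14.2 and 2.14.5 of van der Vaart and Wellner (1996) give

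$$\Big\{E\sup_g|(E_n-E)g|^2\Big\}^{1/2}\le Cn^{-1/2}\int_0^{\|G\|_2}\sqrt{1+\log N_{[\,]}(x)}\,dx.$$

Here $G=\lambda|X_j^*|$ and the bracketing numbers are polynomial, so the integral is bounded. ■

With $\bar q=\min(q,4)$, define

$$\rho_q=\min\big\{p^{1/2}n^{2/\bar q-1},\ (p/n)^{(\bar q-2)/4}\big\},\qquad\eta_q=n^{-(q-1)/(2q)}.$$

For $q\ge4$, $\rho_q=(p/n)^{1/2}$. For $q<4$ it is larger, and the first entry is the minimum exactly when $p\le n^{1-2/q}$. We have $\eta_q\le\rho_q$ if $q\le3$ or $p\ge n^{1/4}$.

**Theorem 2.** *Suppose (M$_q$) holds with $q>2$, and let $\delta\in(0,1)$. If $p\le c_0n$, then with probability at least $1-\delta$,*

$$\sup_{y\in\mathbb R}\|\hat\psi_y-\psi_y\|\le C(\rho_q+\eta_q), \tag{10}$$

*and, simultaneously for all $y$ satisfying (C),*

$$\|\hat\psi_y-\psi_y\|+|\hat t_y-t_y|\le C\rho_q. \tag{11}$$

*Proof.* We work on $\mathcal E$ and apply Markov's inequality a fixed number of times, rescaling $\delta$ at the end. Taking $c_0$ small also makes $n$ large. By Lemma 4(c), we may assume

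$$\sup_y\|(E_n-E)[S_yX^*]\|\le C\sqrt{p/n},\qquad\sup_y|E_nS_y|\le Cn^{-1/2}. \tag{12}$$

*The term $N(\xi_y)$.* In this step replace $q$ by $\bar q$. Put $R=\|X^*\|/\sqrt{p+1}$ and $A=\{R\le T\}$. Minkowski's inequality gives $ER^q\le K^q$. Define the seminorms

$$\Gamma_1(u)=\{E_n[(u^TX)^2I_{A^c}]\}^{1/2},\qquad\Gamma_2(u)=\|E_n[(u^TX)I_AX^*]-E[(u^TX)X^*]\|.$$

Split $\xi_y$ into $2W_yI_{A^c}$ and $2W_yI_A+S_y$. By (3) and Lemma 2,

$$N(\xi_y)\le2\Gamma_1(\psi_y)+4\Gamma_2(\psi_y)+2\|(E_n-E)[S_yX^*]\|.$$

For unit $u,v$, Hölder's inequality gives $E[|u^TX||v^TX^*|R^{q-2}]\le K^q$. Also $I_{A^c}\le(R/T)^{q-2}$ and $R^2I_A\le T^{4-q}R^{q-2}$. Separating variance and squared bias in $\Gamma_2$, we get

$$E\Gamma_1(u)^2\le CT^{2-q},\qquad E\Gamma_2(u)^2\le C\big(pT^{4-q}/n+T^{4-2q}\big).$$

For $T=(n/p)^{1/2}$, both bounds are at most $C(p/n)^{(q-2)/2}$. For $T=K(n/\delta)^{1/q}$, the second is at most $Cpn^{4/q-2}$, and $\Gamma_1$ vanishes identically with probability at least $1-\delta$. Taking the better choice and using Lemma 4(b) gives $\sup_yN(\xi_y)\le C\rho_q$.

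*The term $N(\zeta_y)$.* Return to the original $q$ and put $M=n^{1/(2q)}$. Then

$$\|E_n[\zeta_yX^*]\|\le M|E_nS_y|+\lambda\sup_vE_n(|v^TX^*|-M)^+.$$

By (4), the last supremum has mean at most $K^qM^{1-q}+C\sqrt{p/n}$. With (12), this gives $\sup_yN(\zeta_y)\le C(\eta_q+\sqrt{p/n})$. Now (5) proves (10).

*Under (C).* The events in (C) are fixed Boolean combinations of five half-spaces in $\mathbb R^{p+1}$, so they belong to a class of VC dimension $O(p)$. The expected uniform deviation over a class of VC dimension $k$ is at most $C\sqrt{k/n}$ (Vershynin, 2018, Theorem 8.3.23). For small $c_0$, Lemma 3 therefore applies to all these $y$ together.

It gives $|t'_y-t_y|\le Cn^{-1/2}$, hence $N(\zeta_y)\le Cn^{-1/2}$. Both error terms in (5) are then at most $C\rho_q$. Since $E\|\bar X\|^2=p/n$, we may also assume

$$E_n|\hat W_y-W_y|\le(\Delta_y^T\hat\Sigma\Delta_y)^{1/2}+\|\psi_y\|\|\bar X\|\le C\rho_q.$$

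As $\rho_q$ is small when $c_0$ is, the second bound of Lemma 3 completes (11). ■

PDWD estimates the central space by the $d$ leading eigenvectors of $\sum_{r<h}\hat\psi_{y_r}\hat\psi_{y_r}^T$. Let $\hat P$ be the projection onto their span. We state the consequence in the original coordinates.

**Corollary 1.** *On the event (10), the following holds for every $h$ and all $y_1,\dots,y_{h-1}$, including choices made from the data. If $(h-1)^{-1}\sum_r\psi_{y_r}\psi_{y_r}^T$ has rank $d$, smallest positive eigenvalue $\nu$ and range projection $P$, then*

$$\|\hat P-P\|_F\le C(\rho_q+\eta_q)\{\nu\lambda_{\min}(\Sigma)\}^{-1/2}.$$

*Proof.* Let $\Psi$ and $\hat\Psi$ have columns $\psi_{y_r}/\sqrt{h-1}$ and $\hat\psi_{y_r}/\sqrt{h-1}$. Since $\hat P\hat\Psi$ is a best rank-$d$ approximation, $\|(I-\hat P)\hat\Psi\|_F\le\|\hat\Psi-\Psi\|_F$. Hence

$$\sqrt{\nu/2}\,\|\hat P-P\|_F\le\|(I-\hat P)\Psi\|_F\le2\|\hat\Psi-\Psi\|_F.$$

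Apply (10) to each column. ■

If $E(X|\beta^TX)$ is linear for a basis $\beta$ of $\mathcal S_{Y|X}$, every $\psi_y$ lies in that space (Randall et al., 2021, Theorem 1). In that case $P$ projects onto $\mathcal S_{Y|X}$ when $d$ is its dimension.

### 3.3 | Lower bounds

Neither (10) nor (11) can be improved, even at one dividing point.

**Theorem 3.** *For each $q\ge2$ there are $K,a,c,c_0>0$, depending only on $q$ and $\lambda$, such that the following hold for $2\le p\le c_0n$ and $y=0$.*

*(a) There is a model $Y=X_1+\varepsilon$ satisfying (M$_q$) and (C), in which $X$ has a spherically symmetric density and $\psi_y\in\mathcal S_{Y|X}$, such that*

$$P\{\operatorname{dist}(\hat\psi_y,\mathcal S_{Y|X})\ge c\rho_q\}\ge3/4.$$

*(b) If $q>2$, there is a law satisfying (M$_q$), in which $X$ has a density, such that $P(\|\Delta_y\|\ge c\eta_q)\ge3/4$.*

*Proof.* (a) Let $T_0$ be a large constant and let $T_0\le T\le\min\{n^{1/q},(n/p)^{1/2}\}$. We prove the lower bound $c(pT^{4-q}/n)^{1/2}$. Taking the largest $T$ for $q<4$, and $T=T_0$ otherwise, gives the claim.

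Let $V=T$ with probability $300T^{-q}\le1/2$, and $V=1$ otherwise. Take $G\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$, with $V,G,\varepsilon$ independent, and put $X=VG/(EV^2)^{1/2}$. Since $1\le EV^2\le EV^q\le301$, (M$_q$) holds. Moreover $E[\tilde YX_1]\ge c$, because $E(\tilde YX_1|X_1)$ increases with $|X_1|\ge|G_1|/\sqrt{301}$.

By symmetry and convexity, $\psi_y=be_1$ and we may take $t_y=0$, where $e_j$ is the $j$th coordinate vector. The derivative of $b\mapsto L(be_1,0)$ is $(2+\ell)$-Lipschitz and is at most $-c$ at zero. With (3), this gives $c\le b\le C$. Considering the event $V=1$ then verifies (C).

For large $n$, each of the following has probability at least $0.95$:

1. $\|\hat\Sigma\|_{\rm op}\le\Lambda$, for a constant $\Lambda\ge1$ not depending on $T_0$.
2. At least $nT^{-q}$ observations have $V=T$ and $|G_1|\ge1$.
3. $|\bar X_1|+|E_n\tilde Y|\le Cn^{-1/2}$ and $E_n[\tilde Y(X_1-\bar X_1)]\ge c$.

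Items 2 and 3 follow from Chebyshev's inequality; the count in item 2 has mean at least $95nT^{-q}\ge95$. For item 1, a $k\times p$ standard normal matrix has expected squared operator norm at most $C(k+p)$ (Vershynin, 2018, Theorem 4.4.5). Splitting the sample according to $V$ gives

$$E\|\hat\Sigma\|_{\rm op}\le Cn^{-1}\{n+p+T^2(nT^{-q}+p)\}\le C.$$

Let $(b^\circ,t^\circ)$ minimize $L_n(be_1,t)$. Under items 1 and 3,

$$L_n(be_1,0)\le f(0)-cb+Cb^2\quad(b>0),\qquad L_n(be_1,t)\ge(1-|E_n\tilde Y|)f(0)-C|b|,$$

where the second bound uses $f(t)+f(-t)\ge2f(0)$. Thus $|b^\circ|\ge c$, with $c$ not depending on $T_0$. Let $\xi^\circ$ be the analogue of $\hat\xi$ for this one-predictor fit. For large $T_0$, we have $|\xi^\circ|\ge cT$ at the observations in item 2.

Write $\perp$ for coordinates $2,\dots,p$. The gradient of $L_n$ at $\theta^\circ=(b^\circ e_1,t^\circ)$ vanishes in $\psi_1$ and $t$, and its remaining part is $g=E_n[\xi^\circ X_\perp]$. Conditionally on all values of $(V,G_1,Y)$,

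$$g\sim N(0,\sigma^2I_{p-1}),\qquad\sigma^2=\frac{E_n[(\xi^\circ V)^2]}{nEV^2}.$$

Under items 1–3, $\sigma^2\ge cT^{4-q}/n$. So with probability at least $0.8$, these items hold and $\|g\|^2\ge cpT^{4-q}/n$.

The gradient of $L_n$ is then Lipschitz with constant $\Lambda'=(2+\ell)\Lambda$. Convexity and one gradient step give

$$L_n(\theta^\circ)+g^T\hat\psi_\perp\le\min L_n\le L_n(\theta^\circ)-\|g\|^2/(2\Lambda').$$

Hence $\|\hat\psi_\perp\|\ge\|g\|/(2\Lambda')$, as required.

(b) If $p>n^{1/q}$, then $\eta_q\le\rho_q$ and (a) suffices. Otherwise put $\tau=n^{1/(2q)}$ and $\epsilon=n^{-1/2}$, so that $\eta_q=\tau\epsilon$. Take independent variables $Y$ uniform on $\{-1,1\}$, $B\sim\operatorname{Bernoulli}(\epsilon)$, and $U_j$ uniform on $[-1,1]$. For a small constant $\mu\in(0,1]$ define

$$X_1=Y(U_1+\mu+3B),\qquad X_2=U_2+\tau(B-\epsilon),\qquad X_j=U_j\quad(j\ge3).$$

Then $EX=0$ and $\Sigma$ is diagonal with entries in $[1/3,25]$, so it is enough to bound the error in these coordinates. Since $\tau^q\epsilon=1$, the standardized predictor satisfies (M$_q$).

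Put $b=\lambda(\mu+3\epsilon)/(2EX_1^2)\ge c$, and choose $\mu$ so that $5b\le\kappa/2$ for large $n$. At $(be_1,0)$ all margins are below $\kappa$ and the score is $-\lambda Y$. The first-order conditions hold there, so $\psi_y=be_1$.

Suppose $\|\Delta\|\le\eta_q$, as otherwise there is nothing to prove. Since $\|X\|\le C\tau$, we have $|\Delta^TX|\le Cn^{1/q-1/2}=o(1)$, and so $|\hat\psi_y^TX|<\kappa$ throughout the sample. Put

$$z=\lambda+f'\big(Y(\hat W-\hat t_y)\big)\ge0.$$

This is positive exactly when the fitted margin exceeds $\kappa$, which can now happen in only one class. The intercept equation therefore gives $E_nz=\lambda|E_nY|$.

Within that class, margins with $B=1$ exceed those with $B=0$ by at least $b/2$. Either $z=0$ whenever $B=0$, or $z\ge c$ at every observation of that class with $B=1$. Consequently,

$$E_n[zB]\ge\min\Big\{\lambda|E_nY|,\ c\min_{\sigma=\pm1}E_n[BI(Y=\sigma)]\Big\}.$$

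By the central limit theorem and Chebyshev's inequality, the right side is at least $c'n^{-1/2}$ with probability at least $0.9$, for a small $c'>0$. As $|X_2-\tau B|\le2$, it follows that $|E_n[YzX_2]|\ge c'\eta_q-O_P(n^{-1/2})$.

The first-order condition for the second coordinate reads

$$2e_2^T\hat\Sigma\Delta=-2b\hat\Sigma_{12}+\lambda E_n[YX_2]-E_n[YzX_2].$$

The first two terms on the right are $O_P(n^{-1/2})=o_P(\eta_q)$. Also $E\|(E_n-E)[X_2X]\|^2\le C\tau^2/n\to0$ and $\|\bar X\|=o_P(1)$, so $\|\hat\Sigma e_2\|\le C$ with probability tending to one. The claim follows. ■

For $q=2$ we have $\rho_2=1$. Part (a) then shows that a density and finite second moments do not ensure consistency, however slowly $p$ grows. Thus (U) cannot be omitted from Theorem 1.

## 4 | PDWD WITH A LIPSCHITZ PENALTY

The slow rates above come from the quadratic penalty and the unpenalized intercept. Fix $y$, put $\phi(w)=2\sqrt{1+w^2}-2$, and consider

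$$L^\phi(\theta)=E\big[\phi(\theta^TX^*)+f(\tilde Y\theta^TX^*)\big].$$

This function is strictly convex and coercive, with minimizer $\theta^\phi=(\psi^\phi,t^\phi)$. Let $\hat\theta^\phi$ minimize the sample version $L_n^\phi$, whose computation needs no knowledge of $\Sigma$. The next proof uses the Jensen argument of Li and Duan (1989) and Li et al. (2011). It also uses the known tolerance of Lipschitz losses to heavy tails (e.g., Chinot, Lecué, & Lerasle, 2020).

**Theorem 4.** *Suppose (U) holds. Then $\|\psi^\phi\|\ge\lambda\|E[\tilde YX]\|/(4+2\ell)$, and $\psi^\phi\in\mathcal S_{Y|X}$ if $E(X|\beta^TX)$ is linear for a basis $\beta$ of that space. For $p\le c_0n$, with probability at least $1-\delta$,*

$$\|\hat\theta^\phi-\theta^\phi\|\le C\sqrt{p/n}.$$

*Proof.* By (2), the $\psi$-gradient of $L^\phi$ at $(0,t^\phi)$ has norm at least $\lambda\|E[\tilde YX]\|/2$. It is $(2+\ell)$-Lipschitz and vanishes at $\theta^\phi$, which gives the first claim. Under linearity, $E(X|\beta^TX,Y)=PX$, where $P$ projects onto $\mathcal S_{Y|X}$. Jensen's inequality gives $L^\phi(P\psi,t)\le L^\phi(\psi,t)$, and uniqueness gives the second claim.

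Comparison with $\theta=0$ shows that $E|\theta^{\phi T}X^*|\le1+\sqrt\lambda$. Choose $M_1$ so that, with probability at least $1-\delta/3$, at most a fraction $1/(8M_0^2)$ of the sample has $|\theta^{\phi T}X^*|>M_1$. For $|w|\le M_1$ and $0\le r\le1$,

$$x\{\phi'(w+rx)-\phi'(w)\}\ge r\phi''(M_0+M_1)\min(x^2,M_0^2).$$

On this event and $\mathcal E$, convexity therefore gives, for every unit $v$,

$$v^T\{\nabla L_n^\phi(\theta^\phi+rv)-\nabla L_n^\phi(\theta^\phi)\}\ge r\phi''(M_0+M_1)/8.$$

Taking $v$ towards $\hat\theta^\phi$ yields $\min(1,\|\hat\theta^\phi-\theta^\phi\|)\le C\|\nabla L_n^\phi(\theta^\phi)\|$. This gradient is centered, with second moment at most $(2+\lambda)^2(p+1)/n$. Markov's inequality finishes the proof for small $c_0$. ■

## 5 | DISCUSSION

For a noisy response, PDWD has the same consistency threshold $p/n\to0$ as SIR, and uniformly integrable second moments suffice to reach it. The tails decide the rate. The exact worst-case order is $\rho_q$ when the intercept has curvature, and $\rho_q+\eta_q$ in general. In the models of Theorem 3(a) with $2<q<4$, the estimator of Section 4 recovers the central space at rate $(p/n)^{1/2}$, while PDWD does not.

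We have kept $\lambda$ fixed, used left-versus-right slicing, and made no attempt to optimize the dependence on $\delta$. We have not settled whether $D_n\to0$ suffices when $c_0n<p<n$; this question arises only when (6) fails.

## REFERENCES

Chinot, G., Lecué, G., & Lerasle, M. (2020). Robust statistical learning with Lipschitz and convex loss functions. *Probability Theory and Related Fields*, 176, 897–940.

Koltchinskii, V., & Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015, 12991–13008.

Lecué, G., & Mendelson, S. (2016). Performance of empirical risk minimization in linear aggregation. *Bernoulli*, 22, 1520–1534.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach spaces*. Springer.

Li, B., Artemiou, A., & Li, L. (2011). Principal support vector machines for linear and nonlinear sufficient dimension reduction. *The Annals of Statistics*, 39, 3182–3210.

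Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86, 316–327.

Li, K.-C., & Duan, N. (1989). Regression analysis under link violation. *The Annals of Statistics*, 17, 1009–1052.

Lin, Q., Li, X., Huang, D., & Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *The Annals of Statistics*, 49, 1–20.

Lin, Q., Zhao, Z., & Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *The Annals of Statistics*, 46, 580–610.

Liu, J., Zhang, Y., & Li, J. (2026). Sufficient dimension reduction via inverse conditional mean or variance independence. arXiv:2605.07362.

Marron, J. S., Todd, M. J., & Ahn, J. (2007). Distance-weighted discrimination. *Journal of the American Statistical Association*, 102, 1267–1271.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *The Annals of Statistics*, 50, 2157–2178.

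Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166, 1175–1194.

Randall, H., Artemiou, A., & Qiao, X. (2021). Sufficient dimension reduction based on distance-weighted discrimination. *Scandinavian Journal of Statistics*, 48, 1186–1211.

van der Vaart, A. W., & Wellner, J. A. (1996). *Weak convergence and empirical processes*. Springer.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

Wang, C., Yu, Z., & Zhu, L. (2021). On cumulative slicing estimation for high dimensional data. *Statistica Sinica*, 31, 223–242.
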